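# Attainable Association Matrices for Multivariate Categorical Data: Undecidability at a Fixed Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence among $p$ nominal variables is often reported as a matrix of pairwise Cramér's $V$ coefficients. We ask which matrices can occur. The answer depends on how unequal the numbers of categories may be. With no restriction, every symmetric matrix with unit diagonal and other entries in $(0,1)$ occurs. Suppose instead that the numbers are equal, or that their ratios obey a computable bound of order $\exp(p^{o(1)})$. Then, for an absolute constant $\varepsilon_0>0$, no algorithm can distinguish matrices that occur exactly from matrices at entrywise distance at least $\varepsilon_0$ from all that occur. As a consequence, the number of latent classes needed to reproduce an association matrix to a fixed accuracy has no computable bound in $p$. With equal numbers of categories, exact recognition is undecidable for each sufficiently large fixed $p$.

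**Keywords:** Compatibility problem; Concentration of measure; Contingency table; Cramér's V; Latent class; Undecidability

## 1. INTRODUCTION

This article studies the range of the usual summary of dependence for unordered categorical data. The motivation comes from Dunson and Xing (2009), who model a vector $(x_1,\ldots,x_p)$, with $x_j\in\{1,\ldots,d_j\}$, as a mixture of product multinomials. Their prior has full support, and they summarize dependence by a $p\times p$ matrix $\rho$ of population Cramér's $V$ coefficients. Their application has a common number of categories, $d_j=d$. The prior rules out no table, but the entries of $\rho$ may still constrain one another. Which matrices can such an analysis be estimating, and how many latent classes does it take to produce them?

For ordered data the first question is known as the compatibility problem. The attainable matrices of Blomqvist's beta and of Kendall's tau form the cut polytope (Hofert and Koike 2019; McNeil, Nešlehová, and Smith 2022), for which membership is NP-complete (Pitowsky 1991). For nominal data, mean square contingency is an inner product of projections (Saporta 1976), so the squared coefficients form a positive semidefinite matrix when $d_j=d$. We know of no study of the full set of attainable Cramér's $V$ matrices.

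One would like a list of inequalities, valid for every $d$, that describes this set at least approximately. We show that no algorithm can generate such a list. The failure occurs at a tolerance that does not shrink as $p$ grows, and it persists when the $d_j$ differ by very large factors. When they may differ by factors exponential in $p$, the constraints essentially disappear.

The closest undecidability results for ordinary random variables concern entropy and conditional independence (Kühne and Yashfe 2022; Li 2023; Yashfe 2025; see also the preprint *Universal Linear Images of Entropy and Rank Cones* 2026). They are formulated for subsets of the variables and, as far as we know, give no tolerance independent of the instance. For quantum correlations, Ji et al. (2020) proved undecidability of approximate membership, and Fu, Miller, and Slofstra (2021) proved undecidability of exact membership at a fixed size. Quantum strategies need not come from any joint distribution, so these theorems do not supply contingency tables. Our one deep input is the preprint of Bowen, Chapman, and Vidick (2025), which strengthens the theorem of Ji et al. by using signed permutations. We show that pairwise associations can certify products of such permutations, with errors independent of the size of the problem, even when the numbers of categories are unknown and unequal.

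Section 2 states the results, Section 3 describes the reduction, and Section 4 discusses limitations. Proofs are in the appendices.

## 2. ATTAINABLE ASSOCIATION MATRICES

### 2.1 Definitions and Properties

A *table* is a joint distribution of $x_1,\ldots,x_p$ in which $x_j$ has $d_j\ge2$ categories, each of positive probability. Put $m_j=d_j-1$ and

$$h_{jk}=\sum_{a,b}\frac{\Pr(x_j=a,x_k=b)^2}{\Pr(x_j=a)\Pr(x_k=b)},\qquad R_{jk}=\rho_{jk}^2=\frac{h_{jk}-1}{\min(m_j,m_k)}.$$

The matrix $\rho$, with nonnegative entries, is the *association matrix* in equation (8) of Dunson and Xing (2009). The *imbalance* of the table is $\max_j m_j/\min_j m_j$.

Let $\mathcal S_p$ be the set of symmetric $p\times p$ matrices with unit diagonal and entries in $[0,1]$. Distance in $\mathcal S_p$ is the largest absolute difference between corresponding entries. Let $\mathcal A_p(\kappa)\subset\mathcal S_p$ contain the association matrices of tables with imbalance at most $\kappa$. Thus $\mathcal A_p(1)$ corresponds to a common, unspecified $d$.

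We use three elementary facts. First, the orthogonal projection $P_j$ onto the mean zero functions of $x_j$ has rank $m_j$, and

$$\operatorname{tr}(P_jP_k)=h_{jk}-1.\tag{1}$$

Second, we can form the *sum* of several distributions, called blocks, by choosing a block at random and appending its label to every variable. Both $h_{jk}$ and $d_j$ add across blocks. A variable may be constant within a block, and then contributes 1 to each of these quantities. For tuples formed from independent distributions, $h_{jk}$ and $d_j$ multiply.

Third, when $d_j=d$, the matrix $H=(h_{jk}/d)$ belongs to $\mathcal S_p$ and is within $1/d$ of $R$.

### 2.2 Unrestricted Numbers of Categories

**Theorem 1**—*Let $p,q\ge2$ be integers. Every $\rho\in\mathcal S_p$ with $1/q\le\rho_{jk}^2\le1-1/q$ for $j\ne k$ belongs to $\mathcal A_p(q^{p-2})$.*

Hence every matrix in $\mathcal S_p$ is within $q^{-1/2}$ of $\mathcal A_p(q^{p-2})$. Even positive semidefiniteness of $R$ is lost.

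### 2.3 Restricted Imbalance

A set of rational matrices is *enumerable* if an algorithm can list its members. For example, the matrices violating at least one of an algorithmically generated sequence of rational polynomial inequalities form an enumerable set. The following is our main result.

**Theorem 2**—*There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\kappa$ be a computable positive integer valued function with $\log\kappa(p)=o(p^c)$ for every $c>0$. No enumerable set of rational matrices satisfies both of these conditions for all $p$:*

*i. it contains no member of $\mathcal A_p(1)$;*

*ii. it contains every rational $\rho\in\mathcal S_p$ at distance at least $\varepsilon_0$ from $\mathcal A_p(\kappa(p))$.*

In particular, no algorithm distinguishes the two kinds of matrices, since the inputs it rejects would form such a set. The choice $\kappa\equiv1$ covers a common number of categories. The same $\varepsilon_0$ works for every constant or polynomial bound on imbalance. By Theorem 1, the conclusion is false for $\kappa(p)=q^p$ with $q$ large.

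Every table is a finite mixture of product multinomials. The next result concerns the number of components when only the association matrix has to be matched, and only roughly.

**Corollary 1**—*Let $\kappa$ be as in Theorem 2 and let $g$ be any computable function. There are $p$ and $\rho\in\mathcal A_p(1)$ such that every table with imbalance at most $\kappa(p)$ and association matrix within $\varepsilon_0/2$ of $\rho$ requires more than $g(p)$ latent classes.*

If the tolerance may shrink, the number of variables can be fixed.

**Theorem 3**—*There is $p_0$ such that, for each $p\ge p_0$, no enumerable set is disjoint from $\mathcal A_p(1)$ and contains every rational matrix of $\mathcal S_p$ outside the closure of $\mathcal A_p(1)$. In particular, membership in $\mathcal A_p(1)$ and membership in its closure are both undecidable.*

## 3. THE REDUCTION

### 3.1 Reading Matrix Moments From a Table

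Write $\tau$ for the normalized trace and $\|X\|_2^2=\tau(X^*X)$. A *moment system* is a finite list of rational combinations $q=\sum_w c_ww$ of words in unknowns $U_1,\ldots,U_K$ and their inverses. Its *degree* is the largest word length, and its *weight* is the largest value of $\sum_w|c_w|$.

A *$\delta$-solution* consists of complex unitary matrices of a common size with $|\operatorname{Re}\tau(q(U))|\le\delta$ for every $q$. A *signed solution* is a 0-solution consisting of signed permutation matrices. We impose a polynomial relation $r(U)=0$ by listing $q=r^*r$.

The *overlap matrix* of projections $P_1,\ldots,P_p$ of common rank $m$ has entries $\operatorname{tr}(P_jP_k)/m$. By (1), $R$ is an overlap matrix when $d_j=d$.

**Proposition 1**—*Given a moment system of degree at most $\ell\ge1$ and weight at most $\gamma\ge1$, one can compute an integer $p$, depending only on $K$ and $\ell$, and finitely many rational affine forms on $\mathcal S_p$. One of the forms is an entry minus $1/2$. The maximum $\Delta$ of their absolute values has Lipschitz constant at most $\lambda=4\gamma$, and the following hold.*

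*i. If there is a signed solution, then there are tables with a common $d\to\infty$ and $\Delta(R)\to0$.*

*ii. For each $\delta>0$ there is $\varepsilon>0$, depending only on $\delta,\ell,\gamma$, such that an overlap matrix with $\Delta\le\varepsilon$ yields a $\delta$-solution.*

The construction records a product of two permutations on three layers of a sample space. This layout comes from Dowling (1973) geometries, which Kühne and Yashfe (2022) also use. Here each product is certified by one fixed $7\times7$ matrix of pairwise overlaps.

### 3.2 Moment Systems for the Halting Problem

**Proposition 2**—*There is an absolute constant $\delta_0>0$ and an algorithm that maps a Turing machine $\mathcal M$ to a moment system of degree at most 4 and weight at most 36. The system has a signed solution if $\mathcal M$ halts, and has no $\delta_0$-solution otherwise.*

**Proposition 3**—*There is an algorithm that maps $\mathcal M$ to a moment system with a fixed number of unknowns and bounded degree. The system has a signed solution if $\mathcal M$ halts. Otherwise, for some $\delta>0$, it has no $\delta$-solution.*

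Proposition 2 adapts the linearity test of Blum, Luby, and Rubinfeld (1993) and the long code of Bellare, Goldreich, and Sudan (1998), retaining only functions that preserve signed permutations. Proposition 3 stores a system in the digits of twelve rational numbers. It reads the digits using Kari's (1996) representation of real numbers as densities of binary sequences.

### 3.3 Exact Attainment and Unequal Ranks

The first lemma replaces a table by one whose association matrix lies on a known grid. This reduces halting to finitely many candidate matrices, a form of reduction also used by Fu, Miller, and Slofstra (2021).

**Lemma 1**—*Let $0<\eta\le1$, and let $R$ come from a table with a common $d\ge1+p^2/\eta$. There is $\rho\in\mathcal A_p(1)$ whose entries are multiples of $1/\lceil6p/\eta\rceil$ and for which $(\rho_{jk}^2)$ is within $2\eta$ of $R$.*

Proposition 1 needs equal ranks, which an association matrix cannot enforce. We therefore build a larger matrix in which every sufficiently large set of variables contains an approximate copy of the original. Write $[p]=\{1,\ldots,p\}$. For $H\in\mathcal S_p$ and $u,v\in([p]^r)^n$, put

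$$H^\#(u,v)=\frac1n\sum_{s=1}^n\prod_{i=1}^rH(u_{si},v_{si}).\tag{2}$$

**Lemma 2**—*Let $r=\lceil36p/\eta^2\rceil$ and $\exp(\eta^2n/18)>\max(p,L)$. Every subset of $([p]^r)^n$ of density at least $1/L$ contains points $u^1,\ldots,u^p$, not necessarily distinct, with $|H^\#(u^j,u^k)-H_{jk}|\le\eta$ for all $j,k$.*

We apply this to a set of variables with nearly equal numbers of categories. Deriving approximate Ramsey statements from concentration follows Gromov and Milman (1983). The near uniformity of a word with one overwritten letter is familiar from work on the density Hales–Jewett theorem (Polymath 2012).

## 4. DISCUSSION

The results require the number of categories to be unspecified. For a given $d$, such as $d=4$ for nucleotides, attainability is decidable by Tarski's (1951) algorithm. Carathéodory's theorem then shows that $1+p(d-1)+\binom p2(d-1)^2$ classes reproduce all two-way margins. Corollary 1 says that dependence on $d$ cannot be removed from such bounds in any computable way, even after allowing a small fixed error.

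We have not computed $\varepsilon_0$ or $p_0$, and the proofs should be expected to give a very small $\varepsilon_0$ and a very large $p_0$. We also leave open the range of imbalance between $\exp(p^{o(1)})$ and $\exp(O(p))$, and whether Theorem 3 extends to a fixed imbalance greater than one.

## References

Bellare M, Goldreich O, Sudan M. Free Bits, PCPs, and Nonapproximability: Towards Tight Results. SIAM Journal on Computing. 1998; 27:804–915.

Blum M, Luby M, Rubinfeld R. Self-Testing/Correcting With Applications to Numerical Problems. Journal of Computer and System Sciences. 1993; 47:549–595.

Bowen L, Chapman M, Vidick T. The Aldous–Lyons Conjecture II: Undecidability. 2025. arXiv:2501.00173.

de la Salle M. Orthogonalization of Positive Operator Valued Measures. Comptes Rendus Mathématique. 2022; 360:549–560.

Dowling TA. A Class of Geometric Lattices Based on Finite Groups. Journal of Combinatorial Theory, Ser B. 1973; 14:61–86.

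Dunson DB, Xing C. Nonparametric Bayes Modeling of Multivariate Categorical Data. Journal of the American Statistical Association. 2009; 104:1042–1051.

Fu H, Miller CA, Slofstra W. The Membership Problem for Constant-Sized Quantum Correlations Is Undecidable. 2021. arXiv:2101.11087.

Gowers WT, Hatami O. Inverse and Stability Theorems for Approximate Representations of Finite Groups. Sbornik: Mathematics. 2017; 208:1784–1817.

Gromov M, Milman VD. A Topological Application of the Isoperimetric Inequality. American Journal of Mathematics. 1983; 105:843–854.

Hofert M, Koike T. Compatibility and Attainability of Matrices of Correlation-Based Measures of Concordance. ASTIN Bulletin. 2019; 49:885–918.

Ji Z, Natarajan A, Vidick T, Wright J, Yuen H. MIP\* = RE. 2020. arXiv:2001.04383.

Kari J. A Small Aperiodic Set of Wang Tiles. Discrete Mathematics. 1996; 160:259–264.

Kühne L, Yashfe G. On Entropic and Almost Multilinear Representability of Matroids. 2022. arXiv:2206.03465.

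Li CT. Undecidability of Network Coding, Conditional Information Inequalities, and Conditional Independence Implication. IEEE Transactions on Information Theory. 2023; 69:3493–3510.

McDiarmid C. On the Method of Bounded Differences. Surveys in Combinatorics. Cambridge University Press; 1989. p. 148–188.

McNeil AJ, Nešlehová JG, Smith AD. On Attainability of Kendall's Tau Matrices and Concordance Signatures. Journal of Multivariate Analysis. 2022; 191:105033.

Pitowsky I. Correlation Polytopes: Their Geometry and Complexity. Mathematical Programming. 1991; 50:395–414.

Polymath DHJ. A New Proof of the Density Hales–Jewett Theorem. Annals of Mathematics. 2012; 175:1283–1327.

Saporta G. Quelques Applications des Opérateurs d'Escoufier au Traitement des Variables Qualitatives. Statistique et Analyse des Données. 1976; 1:38–46.

Tarski A. A Decision Method for Elementary Algebra and Geometry. University of California Press; 1951.

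Universal Linear Images of Entropy and Rank Cones. Preprint. 2026. arXiv:2612.24922.

Yashfe G. On the Recognition Problem for Limits of Entropy Polymatroids. Preprint. 2025.

## APPENDIX A: PROOFS OF THEOREM 1 AND LEMMAS 1 AND 2

Let $x$ be uniform on $s+1$ categories. A *$t$-copy* of $x$ equals $x$ with probability $t$ and is otherwise an independent uniform draw. The pair has $h=1+st^2$.

*Proof of Theorem 1.* Put $m_0=p-2$, $m_j=pq^j$ for $1\le j<p$, and $m_p=m_{p-1}$. Take a sum of blocks $b=1,\ldots,p-1$. In block $b$, the variables before $x_b$ are constant, $x_b$ is uniform on $m_b-m_{b-1}+1$ categories, and the $x_k$ with $k>b$ are conditionally independent $t_{bk}$-copies of $x_b$. Then $x_j$ has $m_j+1$ categories, and the imbalance is $q^{p-2}$.

Within any block, $h_{jk}$ lies between 1 and the number of categories of $x_j$. For $j<k$ this gives

$$R_{jk}=\frac{c_{jk}+(m_j-m_{j-1})t_{jk}^2}{m_j},\qquad0\le c_{jk}\le m_{j-1},$$

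where $c_{jk}$ depends only on blocks before $j$. As $t_{jk}$ runs through $[0,1]$, this covers $[1/q,1-1/q]$. Choose the $t_{jk}$ in increasing order of $j$. ∎

*Proof of Lemma 1.* Put $m=d-1$ and $s=\lceil\eta m/p\rceil$. For each $j<k$, add a block in which $x_j$ is uniform on $s+1$ categories, $x_k$ is a $t_{jk}$-copy, and the other variables are constant. Every variable now has $m'+1$ categories, where

$$m'=m+\binom p2+(p-1)s\le m+\eta m+p^2\le(1+2\eta)m.$$

The new squared coefficients are $\{mR_{jk}+\binom p2+st_{jk}^2\}/m'$. Each is within $2\eta$ of $R_{jk}$, and each varies independently over an interval of length $s/m'\ge\eta/(3p)$. Squares of consecutive grid points differ by at most $\eta/(3p)$, so every interval contains one. ∎

*Proof of Lemma 2.* Put $\zeta=\eta/6$. Let $\varphi(u)$ be the smallest fraction of the $n$ words in $u$ that must be changed to reach the given subset. Changing one word changes $\varphi$ by at most $1/n$. By McDiarmid's (1989) inequality, when the words are independent, each one-sided deviation of $\varphi$ from its mean by $\zeta$ or more has probability at most $e^{-2\zeta^2n}<\min(1/p,1/L)$. Under the uniform law $\Pr(\varphi=0)\ge1/L$, so the uniform mean is less than $\zeta$.

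Independently for each $s$, choose a uniform word in $[p]^r$ and a uniform position in it. Let $v_s^j$ be that word with the chosen letter replaced by $j$. Since $H$ has unit diagonal, $H^\#(v^j,v^k)=H_{jk}$.

The density of $v_s^j$ relative to the uniform law is $p/r$ times the number of letters equal to $j$. This density has variance $(p-1)/r$, so the two laws are within $\zeta$ in total variation. Coupling word by word gives $E\varphi(v^j)<2\zeta$. Hence $\Pr\{\varphi(v^j)\ge3\zeta\}<1/p$, and some outcome has $\varphi(v^j)<3\zeta$ for all $j$. Replace each $v^j$ by a nearest point $u^j$ of the subset. Each value in (2) changes by at most $6\zeta=\eta$. ∎

## APPENDIX B: PROOF OF PROPOSITION 1

We use tracial ultraproducts of matrix algebras here and in Appendix E. These consist of bounded sequences of matrices, modulo sequences whose 2-norm tends to zero along a free ultrafilter. They are von Neumann algebras with a faithful normal trace, and their projections and unitaries lift to sequences of projections and unitaries.

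### B.1 Seven Rigid Projections

For nonempty $\alpha,\beta\subset\{1,2,3\}$, let

$$\Theta_{\alpha\beta}=\frac{|\alpha\cap\beta|^2}{|\alpha||\beta|}.$$

Given seven projections $P_\alpha$ of rank $m$, write $E_a=P_{\{a\}}$, $P_{ab}=P_{\{a,b\}}$, $T=P_{\{1,2,3\}}$, and $W_{ab}=2E_aP_{ab}E_b$.

**Lemma 3**—*If the overlap matrix is within $\varepsilon$ of $\Theta$, then for $a\ne b$*

$$E_aE_b\approx0,\quad W_{ab}W_{ba}\approx E_a,\quad2P_{ab}\approx E_a+E_b+W_{ab}+W_{ba},\quad W_{12}W_{23}\approx W_{13}.$$

*Here $\approx$ means that the difference $X$ has $\operatorname{tr}(X^*X)/m\to0$ as $\varepsilon\to0$, uniformly in $m$ and the projections.*

*Proof.* The ranges span at most $7m$ dimensions, so we may take the ambient dimension to be $7m$. By passing to an ultraproduct of counterexamples, it suffices to prove exact identities when $t(P_\alpha P_\beta)=\Theta_{\alpha\beta}$ for a faithful finite trace $t$.

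Let $\{a,b,c\}=\{1,2,3\}$. The values of $\Theta$ show that the $E_a$ are orthogonal, that $P_{ab}\le E_a+E_b$, and that $T\le P_{ab}+E_c$. Put $E=E_1+E_2+E_3$, $F=E-T$, and $Q_{ab}=E_a+E_b-P_{ab}$. The $Q_{ab}$ are projections of trace 1 under $F$, which has trace 2, and $t(Q_{ab}Q_{ac})=1/4$. Therefore

$$t\Big\{\big(Q_{12}+Q_{13}+Q_{23}-\tfrac32F\big)^2\Big\}=\tfrac92-9+\tfrac92=0.\tag{B.1}$$

The three operators $2Q_{ab}-F$ thus sum to zero, and each has square $F$. Any two consequently have anticommutator $-F$. With $Q=Q_{ab}$ and $Q'=Q_{ac}$, compression gives $QQ'Q=Q/4$ and $Q'QQ'=Q'/4$.

Let $v=2Q'Q$, so that $vv^*=Q'$. Since $QE_aQ'=QQ'$, the squared norm of $E_av-E_aQ$ is

$$t(E_aQ')+t(E_aQ)-4t(QQ'Q)=0.$$

Multiplying by $Q$ gives $QE_aQ=Q/2$, and likewise $QE_bQ=Q/2$. Thus $\sqrt2E_aQ$ is a partial isometry. Its final projection lies under $E_a$ and has trace 1, so $2E_aQE_a=E_a$. This proves the formula for $2P_{ab}$. It also gives $W_{ab}W_{ba}=4E_aQE_bQE_a=E_a$.

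Finally, (B.1) now yields $3T=E+\sum_{a\ne b}W_{ab}$. The $(1,3)$ block of $T^2=T$ gives $W_{12}W_{23}=W_{13}$. ∎

### B.2 The Affine Forms

Let $\Gamma$ be the product of $\{\pm1\}$ and the free group on $K$ generators. Let $B\subset\Gamma$ consist of the elements $\pm w$ with $w$ of length at most $\ell$. Index the $p$ variables by the symbols

$$E_1,E_2,E_3;\qquad P_{ab}^u\quad(a<b,\ u\in B);\qquad T^{u,v}\quad(u,v,uv\in B).$$

For $R\in\mathcal S_p$, put $f(u)=2R(P_{13}^u,P_{13}^1)-1$. The forms are:

1. for each $T^{u,v}$, the entries of the submatrix on $E_1,E_2,E_3,P_{12}^u,P_{23}^v,P_{13}^{uv},T^{u,v}$, minus the corresponding entries of $\Theta$;
2. $f(-1)$;
3. $\sum_wc_w\{f(w)-f(-w)\}$ for each member of the moment system.

The Lipschitz bound is immediate, and $R(E_1,P_{12}^1)-1/2$ is among the forms.

### B.3 Part (i)

Take a signed solution of size $N$. Direct sums of copies make $N$ arbitrarily large. The group $\Gamma$ acts on the set $\Omega$ of $2N$ signed basis vectors. Put the uniform distribution on $(\Omega\times\{1,2,3\})\cup\{*\}$.

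Given a set $\alpha$ of layers and elements $g_a\in\Gamma$ for $a\in\alpha$, define a variable equal to $g_a\omega$ at $(\omega,a)$ when $a\in\alpha$, and equal to $*$ elsewhere. It has $2N+1$ categories. Use $g_a=1$ for $E_a$, $(g_a,g_b)=(1,u)$ for $P_{ab}^u$, and $(g_1,g_2,g_3)=(1,u,uv)$ for $T^{u,v}$.

Each row and column of the sum defining $h_{jk}$ totals at most 1. Hence $R_{jk}$ is, up to $O(1/N)$, the sum of the terms not involving $*$, divided by $2N$.

The triples $\{(\omega,1),(u^{-1}\omega,2),((uv)^{-1}\omega,3)\}$ partition the three layers. For each of the seven variables attached to $(u,v)$, the categories other than $*$ are the intersections of these triples with its layers. Each triple contributes $\Theta_{\alpha\beta}$, so the first forms are $O(1/N)$.

A category $\omega\in\Omega$ of $P_{13}^u$ contributes 1 against $P_{13}^1$ if $u\omega=\omega$, and $1/2$ otherwise. So $f(u)$ is the proportion of points of $\Omega$ fixed by $u$, up to $O(1/N)$. It follows that $f(-1)\to0$ and $f(w)-f(-w)\to\tau(w(U))$. Thus $\Delta(R)\to0$.

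### B.4 Part (ii)

Use the symbols of Section B.2 for projections with $\Delta\le\varepsilon$. Lemma 3 applies to each group of seven. Every calculation below has a number of steps bounded in terms of $\ell$, and involves operators of bounded operator norm. All errors are therefore uniform in $K$ and $m$.

On the $m$-dimensional range of $E_1$, define $\sigma(u)=W_{13}^uW_{31}^1$. These operators are approximately unitary, and $\sigma(1)\approx I$. The groups attached to $(u,1)$, $(1,1)$, and $(1,v)$ give

$$\sigma(u)\approx W_{12}^uW_{21}^1,\qquad\sigma(v)\approx W_{12}^1W_{23}^vW_{31}^1.$$

Whenever $u,v,uv\in B$, it follows that

$$\sigma(u)\sigma(v)\approx W_{12}^uW_{23}^vW_{31}^1\approx\sigma(uv).$$

The formula for $2P_{13}$ gives $f(u)=\operatorname{Re}\tau(\sigma(u))+o(1)$.

The operator $J=\sigma(-1)$ is approximately unitary with $J^2\approx I$. Hence $J\approx I-2F$, where $F$ is the negative spectral projection of $J+J^*$. Since $f(-1)=o(1)$, we have $\tau(F)=1/2+o(1)$. Since $-1$ is central, $F$ approximately commutes with each $\sigma(u)$.

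For the $i$th generator $g_i$, let $U_i$ be a unitary polar factor of $F\sigma(g_i)F$ on the range of $F$. Then $w(U)\approx F\sigma(w)F$ for words of length at most $\ell$. The normalized trace of $w(U)$ has real part

$$2\operatorname{Re}\tau(F\sigma(w))+o(1)=f(w)-f(-w)+o(1).$$

The third set of forms shows that $U$ is a $\delta$-solution once $\varepsilon$ is small in terms of $\delta,\ell,\gamma$. ∎

## APPENDIX C: PROOF OF PROPOSITION 2

### C.1 Cited Results

A *measurement* is a finite family of orthogonal projection matrices summing to $I$.

A *tailored game* has finitely many questions and a rational probability distribution on pairs of questions. Pairs in its support are called edges. Each question $x$ has an answer set $A_x=\{\pm1\}^{S_x}$, with some coordinates designated *readable*. Each edge $e=(x,y)$ has an accepted set $A_e\subset A_x\times A_y$. For each value of the readable coordinates, the accepted pairs with that value are the solutions of a system of parity equations. We call the nonempty sets of this kind the *fibers* of $A_e$.

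A strategy assigns to each question a measurement $(\Pi_a^x)_{a\in A_x}$ on a common finite-dimensional space. It wins on $e$ with probability $\sum_{(a,b)\in A_e}\tau(\Pi_a^x\Pi_b^y)$. Its observables are the matrices $\sum_aa_i\Pi_a^x$ for $i\in S_x$.

**Bowen, Chapman, and Vidick (2025, Theorems 1.1 and 2.31).** *An algorithm maps each Turing machine $\mathcal M$ to a tailored game with the following properties. If $\mathcal M$ does not halt, every strategy wins on a random edge with probability at most $1/2$. If $\mathcal M$ halts, some strategy wins with probability one and has signed permutation matrices as its observables. Its readable observables are diagonal, and observables at the endpoints of any edge commute.*

**De la Salle (2022, Theorem 1.2, for matrices).** *If positive semidefinite matrices $M_i$ sum to $I$ and $\sum_i\tau(M_i^2)>1-\varepsilon$, then some measurement satisfies $\sum_i\|M_i-\Pi_i\|_2^2<9\varepsilon$.*

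The following stability fact is standard (compare Gowers and Hatami 2017). We include a proof because the dimension must be preserved. All implied constants in this appendix are absolute.

**Lemma 4**—*Let $\Lambda$ be a finite group in which every square is the identity. Suppose unitaries $U_f$ satisfy $\|U_f-U_f^*\|_2\le\delta$ and $\|U_fU_g-U_{fg}\|_2\le\delta$ for all $f,g\in\Lambda$. Then there is a measurement indexed by the characters of $\Lambda$ with $\|U_f-\sum_\chi\chi(f)\Pi_\chi\|_2=O(\delta)$ for every $f$.*

*Proof.* Rounding eigenvalues to $\pm1$ changes each $U_f$ by $O(\delta)$, so assume the $U_f$ are self-adjoint. Put $F_\chi=E_f\chi(f)U_f$, with $f$ uniform. Then $\sum_\chi F_\chi^2=I$ and

$$\sum_\chi\tau(F_\chi^3)=E_{f,g}\tau(U_fU_gU_{fg})\ge1-O(\delta^2).$$

Cauchy–Schwarz gives $\sum\tau(F_\chi^4)\ge1-O(\delta^2)$. Also $\sum\|F_\chi^2-F_\chi\|_2^2\le2-2\sum\tau(F_\chi^3)=O(\delta^2)$. De la Salle's theorem, applied to $F_\chi^2$, therefore yields a measurement with $\sum\|F_\chi-\Pi_\chi\|_2^2=O(\delta^2)$.

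Put $V_f=\sum\chi(f)\Pi_\chi$. Parseval's identity gives $E_g\|U_g-V_g\|_2^2=O(\delta^2)$. For fixed $f$, compare $U_{fg}U_g$ with $V_{fg}V_g=V_f$ and average over $g$. ∎

### C.2 The System

If some $A_e$ is empty, then $\mathcal M$ does not halt, and we output the relations $U=-I$ and $U^2=U$. Assume otherwise.

Let $\Lambda_x$ be the group of products of coordinates on $A_x$. Let $\Lambda_e$ be the group of functions $A_e\to\{\pm1\}$ that equal, on each fiber, plus or minus a product of coordinates. The sign and the product may depend on the fiber. For $f\in\Lambda_e$ and $z\in\Lambda_e$ constant on fibers, let $f^z$ equal $f$ where $z=-1$ and equal 1 elsewhere.

Take an unknown $U_{v,f}$ for every question or edge $v$ and every $f\in\Lambda_v$. Impose all instances of

$$U_{v,f}=U_{v,f}^*,\qquad U_{v,f}U_{v,g}=U_{v,fg},\qquad U_{e,-1}=-I,\tag{C.1}$$

$$U_{e,f\circ\mathrm{pr}_1}=U_{x,f},\qquad U_{e,g\circ\mathrm{pr}_2}=U_{y,g}\qquad(e=(x,y)),\tag{C.2}$$

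$$2U_{e,f^z}=I+U_{e,z}+U_{e,f}-U_{e,zf}.\tag{C.3}$$

These relations have five polynomial forms, each with at most four arguments. The resulting moment system has degree at most 4 and weight at most 36.

Suppose $\mathcal M$ halts, and take the perfect strategy above. On each edge its joint measurement is supported on $A_e$. Put $U_{e,f}=\sum f(a,b)\Pi_a^x\Pi_b^y$ and $U_{x,f}=\sum f(a)\Pi_a^x$. The relations hold because they hold pointwise. The joint eigenspaces of the readable observables on an edge are coordinate subspaces, invariant under all observables on that edge. On each such subspace, $U_{e,f}$ is plus or minus a product of observables. Thus we have a signed solution.

### C.3 Approximate Solutions

Suppose all relations hold within $\delta$ in 2-norm. Lemma 4 gives measurements $(\Pi_\chi^v)$. The characters of $\Lambda_x$ are the points of $A_x$, so the measurements at questions form a strategy.

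Fix an edge $e=(x,y)$, and give each character $\chi$ of $\Lambda_e$ the mass $\tau(\Pi_\chi^e)$. By (C.1), characters with $\chi(-1)=1$ have total mass $O(\delta^2)$.

The group $\Lambda_e$ is a product over fibers, so a character has one component for each fiber. A fiber is an affine space over $\mathbb F_2$, and its factor is the group of affine functions on it, written multiplicatively. Hence a character with $\chi(-1)=-1$ and only one nontrivial component is evaluation at a point of $A_e$.

Now suppose $\chi(-1)=-1$ and at least two components are nontrivial. Choose one fiber whose component sends $-1$ to $-1$, and a second fiber with a nontrivial component. Draw $z$ and $f$ uniformly and independently. With probability $1/4$, $z=-1$ on the second fiber and $\chi(z)=1$. Given such a $z$, the sign $\chi(f^z)$ is uniform. Thus, with probability at least $1/8$,

$$2\chi(f^z)-1-\chi(z)-\chi(f)+\chi(zf)=-4.$$

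Averaging the squared error in (C.3) shows that these characters also have total mass $O(\delta^2)$. So all but $O(\delta^2)$ of the mass is on evaluations at accepted pairs.

Let $Q_a$ be the sum of the $\Pi_\chi^e$ for which $\chi(f\circ\mathrm{pr}_1)=f(a)$ for all $f\in\Lambda_x$. Define $Q_b'$ in the same way at $y$. By (C.2) and Parseval's identity,

$$\sum_a\|\Pi_a^x-Q_a\|_2^2+\sum_b\|\Pi_b^y-Q_b'\|_2^2=O(\delta^2).$$

All four families are measurements, so $\sum_{a,b}\|\Pi_a^x\Pi_b^y-Q_aQ_b'\|_2^2=O(\delta^2)$. The preceding paragraph gives $\sum_{(a,b)\notin A_e}\|Q_aQ_b'\|_2^2=O(\delta^2)$. Since $\tau(\Pi_a^x\Pi_b^y)=\|\Pi_a^x\Pi_b^y\|_2^2$, the strategy loses on every edge with probability $O(\delta^2)$.

For a sufficiently small absolute $\delta$, this forces $\mathcal M$ to halt. Take $\delta_0=\delta^2$. ∎

## APPENDIX D: PROOFS OF THEOREM 2 AND COROLLARY 1

*Proof of Theorem 2.* Apply Propositions 1 and 2 to $\mathcal M$, obtaining $p$ and $\Delta$ with $\lambda=144$. There is an absolute rational $\varepsilon\in(0,1/4)$ such that, if $\mathcal M$ does not halt, every overlap matrix has $\Delta>\varepsilon$. Set

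$$\varepsilon_0=\eta=\frac{\varepsilon}{12\lambda},\qquad r=\lceil36p/\eta^2\rceil.$$

Let $L_n$ be the least integer with $(1+\eta)^{L_n}>\kappa(p^{rn})$. The growth condition gives $L_n=e^{o(n)}$. We can therefore compute an $n$ with $\exp(\eta^2n/18)>\max(p,L_n)$. Put $L=L_n$ and $p'=p^{rn}$.

Call $\rho\in\mathcal S_{p'}$ a *candidate* if its entries are multiples of $1/\lceil6p'/\eta\rceil$ and every set of at least $p'/L$ indices contains $u^1,\ldots,u^p$, possibly repeated, with

$$\Delta\big((\rho^2_{u^ju^k})_{j,k}\big)\le\varepsilon/2.\tag{D.1}$$

The finite set of candidates is computable from $\mathcal M$.

Suppose $\mathcal M$ halts. Choose a table with $\Delta(R)\le\eta$ and common $d\ge1+p'^2/\eta$, and let $H=(h_{jk}/d)$. Take $r$ independent copies of it and an independent uniform $s\in[n]$. For $u\in([p]^r)^n$, define the variable

$$\big(s,\ x^{(1)}_{u_{s1}},\ldots,x^{(r)}_{u_{sr}}\big).$$

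These $p'$ variables each have $nd^r$ categories. By Section 2.1, their squared associations are within $\eta$ of $H^\#$. Lemma 1 gives a grid matrix $\rho\in\mathcal A_{p'}(1)$ whose squared entries are within $3\eta$ of $H^\#$. Since $H$ is within $\eta$ of $R$, Lemma 2 finds, in every set of at least $p'/L$ indices, a squared submatrix within $5\eta$ of $R$. There $\Delta\le\eta+5\lambda\eta\le\varepsilon/2$. So some candidate belongs to $\mathcal A_{p'}(1)$.

Suppose $\mathcal M$ does not halt, and that a candidate $\rho$ is at distance less than $\varepsilon_0$ from some $\tilde\rho\in\mathcal A_{p'}(\kappa(p'))$. In a table realizing $\tilde\rho$ with that imbalance, at least $p'/L$ variables have ranks $m_j$ in one interval $[m,(1+\eta)m]$, where $m$ is the least of these ranks. Choose indices among them satisfying (D.1).

Replace each of their projections in (1) by a subprojection of rank $m$. Each trace $\operatorname{tr}(P_jP_k)$ falls by at most $2\eta m$, and changing its denominator to $m$ raises the original ratio by at most $\eta$. The resulting overlap matrix is therefore within $2\eta$ of the squared submatrix of $\tilde\rho$, and within $4\eta$ of that of $\rho$. It has $\Delta\le\varepsilon/2+4\lambda\eta<\varepsilon$, a contradiction. So every candidate is at distance at least $\varepsilon_0$ from $\mathcal A_{p'}(\kappa(p'))$.

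An enumerable set satisfying (i) and (ii) would thus contain all the candidates exactly when $\mathcal M$ does not halt. This would enumerate the nonhalting machines, which is impossible. ∎

*Proof of Corollary 1.* Suppose the statement fails for $g$. If $\mathcal M$ halts, some candidate is then within $\varepsilon_0/2$ of the association matrix of a table with imbalance at most $\kappa(p')$ and at most $g(p')$ classes. One form in $\Delta$ is an entry minus $1/2$, so (D.1) shows that this table has $R_{jk}\ge1/4$ for some $j\ne k$.

Each two-way margin has rank at most $g(p')$. Divide its entries by the square roots of the corresponding products of marginal probabilities. The resulting singular values are at most 1, and their squares sum to $h_{jk}$. Hence $h_{jk}\le g(p')$, so $\min(m_j,m_k)\le4g(p')$. Every $m_i$ is then at most $4g(p')\kappa(p')$.

Consequently $\mathcal M$ halts if and only if some table with these bounded sizes and imbalance at most $\kappa(p')$ has association matrix within $\varepsilon_0/2$ of a candidate. This is a first-order statement about real numbers with rational coefficients, and such statements are decidable (Tarski 1951). We would have decided the halting problem. ∎

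## APPENDIX E: PROOFS OF PROPOSITION 3 AND THEOREM 3

### E.1 A System of Fixed Size

Number the unknowns of Appendix C as $U_0,\ldots,U_{K-1}$. Write its $n\ge2$ relations as

$$r_{k(a)}(U_{i_1(a)},\ldots,U_{i_4(a)})=0,\qquad0\le a<n,$$

where $r_1,\ldots,r_5$ are the five forms. Put $L=nK$, and regard $aK+i\in\mathbb Z_L$ as the position in row $a$ and column $i$. Define twelve sets of positions:

- $I_0=\{0\}$, $I_1=\{K\}$, and $I_2$ is the complement of the last column;
- $I_{2+s}=\{aK+i_s(a):0\le a<n\}$ for $s=1,\ldots,4$;
- $I_{6+k}$ is the union of the rows with $k(a)=k$, for $k=1,\ldots,5$.

For each set, with periodic indicator $z$, define

$$\theta(t)=\sum_{j\ge0}2z(t+j)3^{-j-1}\in[0,1],\qquad\text{so that}\quad\theta(t+1)=3\theta(t)-2z(t).$$

These numbers are multiples of $1/D$, where $D=3^L-1$.

The new unknowns are unitaries $S,T,G,G',M,V_1,\ldots,V_4$ and, for each set, projections $Z,\Phi,\Phi',C,C',C''$. A projection is represented as $(I-X)/2$, with $X$ unitary and $X=X^*$. Subscripts identify the set when needed, and $Y=Z_0$. Impose the following.

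(a) $G$ and $G'$ commute with each other and with $S$, $M$, the $V_s$, and every $Z$. The unknown $T$ commutes with $S$ and $M$. The unknowns $M$ and $V_s$ commute with $\Phi_0$.

(b) For each set, $\Phi$ commutes with $Z$ and $G'$, $\Phi'$ commutes with $G$, and

$$S^*\Phi S-3\Phi+2Z=G^*(C+C')G-(C+C'),$$

$$\Phi-\Phi'=(GG')^*C''(GG')-C''.$$

(c) $TY=Z_1T$, and for all $s$ and $k$,

$$(V_sS-SV_s)Z_2=0,\qquad(V_s-M)Z_{2+s}=0,\qquad r_k(V_1,\ldots,V_4)Z_{6+k}=0.$$

(d) $\tau(Y)=1/L$, and $\operatorname{Re}\tau\{Y(\Phi-\theta(0))(\Phi'-\theta(0))\}=0$ for each set.

Only the coefficients in (d) depend on $\mathcal M$.

### E.2 The Halting Case

Take a signed solution $U_i$ of size $N$, and use one copy of $\mathbb R^N$ for each $(t,j,j')\in\mathbb Z_L\times\mathbb Z_D^2$. Let $S,G,G'$ increase $t,j,j'$, respectively, by one, and put $T=S^K$. Let $M$ act as $U_i$ in column $i$, and let $V_s$ act as $U_{i_s(a)}$ in row $a$. With $\theta=\theta(t)$, take diagonal projections with entries

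$$Z=z(t),\qquad\Phi=\lfloor(j+1)\theta\rfloor-\lfloor j\theta\rfloor,\qquad\Phi'=\lfloor(j'+1)\theta\rfloor-\lfloor j'\theta\rfloor,$$

$$C+C'=\lfloor3j\theta\rfloor-3\lfloor j\theta\rfloor,\qquad C''=\lfloor j\theta\rfloor-\lfloor j'\theta\rfloor-\lfloor(j-j')\theta\rfloor.$$

These expressions have period $D$ in $j$ and $j'$. The one for $C+C'$ lies in $\{0,1,2\}$, and the others lie in $\{0,1\}$. Relations (a) and (c) hold by construction. Relation (b) follows by taking differences and using the recursion for $\theta$. Averaging separately over $j$ and $j'$ gives (d).

### E.3 The Converse

Suppose there are $\delta$-solutions for every $\delta>0$. They give an exact solution in a tracial ultraproduct, which we represent on a Hilbert space.

For each set, let $A$ be the limit of the averages of $G^{-j}\Phi G^j$. The mean ergodic theorem gives convergence in 2-norm, and $0\le A\le I$. Define $A'$ from $\Phi'$ and $G'$ in the same way. By the commutation relations, both are also averages under conjugation by $GG'$. Averaging (b) therefore gives

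$$A=A',\qquad AZ=ZA,\qquad S^*AS=3A-2Z.$$

In (d), average first under $G$, which fixes $Y$ and $\Phi'$, and then under $G'$, which fixes $Y$ and $A$. We obtain $\tau\{Y(A-\theta(0))^2\}=0$, so $AY=\theta(0)Y$.

Suppose $A\xi=\theta(t)\xi$. A nonzero component of $\xi$ on which $Z=1-z(t)$ would be an eigenvector of $S^*AS$ with eigenvalue $\theta(t+1)\pm2\notin[0,1]$. Hence $Z\xi=z(t)\xi$ and $AS\xi=\theta(t+1)S\xi$. By induction, $A=\theta(t)$ and $Z=z(t)$ on the range of $Y_t=S^tYS^{-t}$.

For the set $I_0$, the numbers $\theta(0),\ldots,\theta(L-1)$ are distinct. Thus $Y_0,\ldots,Y_{L-1}$ are orthogonal. Their traces sum to one, so they are the spectral projections of $A_0$, and $Z_i=\sum_{t\in I_i}Y_t$. By (a), $M$ and the $V_s$ commute with $A_0$ and hence with every $Y_t$.

Put $M_t=S^{-t}MS^tY$ and $V_{s,t}=S^{-t}V_sS^tY$. These are unitaries on the range of $Y$. By (c), $V_{s,t}$ is constant along row $a$ and equals $M_{aK+i_s(a)}$ there. The last relation in (c) gives

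$$r_{k(a)}(M_{aK+i_1(a)},\ldots,M_{aK+i_4(a)})=0.$$

The unitary $g=S^{-K}T$ commutes with $S$. It also commutes with $Y$, since $TYT^*=Y_K$. As $T$ commutes with $M$, we get $M_{t+K}=gM_tg^{-1}$. Conjugating the last display by $g^{-a}$ shows that $M_0,\ldots,M_{K-1}$ satisfy every relation of Appendix C.

Lift $Y$ to matrix projections, and lift these unitaries to their ranges. Since $\tau(Y)>0$, we obtain arbitrarily accurate solutions of the system in Proposition 2. So $\mathcal M$ halts, which proves Proposition 3. ∎

### E.4 Proof of Theorem 3

Propositions 1 and 3 give a fixed $p_0$ and, for each $\mathcal M$, a function $\Delta$ with a computable Lipschitz bound $\lambda\ge1$. For $p>p_0$, apply $\Delta$ to the leading submatrix, and extend the tables in Proposition 1(i) by repeating a variable.

For each positive integer $n$, let $\mathcal C_n$ be the finite set of $\rho\in\mathcal S_p$ whose entries are multiples of $1/(6pn)$ and which satisfy $\Delta((\rho_{jk}^2))\le3\lambda/n$.

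If $\mathcal M$ halts, Proposition 1(i) and Lemma 1 show that every $\mathcal C_n$ meets $\mathcal A_p(1)$. If it does not halt, Proposition 1(ii) bounds $\Delta((\rho_{jk}^2))$ away from zero on the closure of $\mathcal A_p(1)$. Then $\mathcal C_n$ misses that closure for large $n$.

An enumerable set of the kind described in Theorem 3 would therefore contain some entire $\mathcal C_n$ exactly when $\mathcal M$ does not halt. This would again enumerate the nonhalting machines. ∎
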